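# Forgetting and Inconsistency in the Second-Order Gaussian Semantics of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian Semantics of Randone, Bortolussi, Incerto and Tribastone is justified by a limit in which the program is fixed and the moment order grows. Its implemented instance, SOGA, fixes the order at two, and in applications it is the data that grow. We ask whether SOGA learns a vector in $\mathbb R^d$ from independent, correct linear inequalities, as the exact semantics does. We prove that, almost surely, SOGA ends up remembering only the last $d$ observations that its mean violated. The mean follows the intersection of their hyperplanes, and the covariance vanishes doubly exponentially in the number of violations. We deduce that SOGA is consistent for all regular data distributions if and only if $d=1$. With Gaussian data it is consistent for $d=2$ and almost surely inconsistent for $d\ge11$. For $d\ge50$ it mispredicts a positive fraction of all observations.

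## 1 Introduction

Gaussian Semantics [1] interprets a probabilistic program by replacing the distribution at each location with a Gaussian mixture that has the same moments up to a prescribed order. The universal approximation theorem of [1] concerns the limit of large order. The instance that is implemented, the Second Order Gaussian Approximation (SOGA), matches only means and covariances.

A program for Bayesian inference has one `observe` statement per data point, and SOGA commits an error at each of them. One may hope that the data eventually outweigh these errors, as they outweigh the prior. This paper asks whether they do: *when the exact posterior concentrates on the true parameter, does the output of SOGA follow it?*

### 1.1 Motivating Example

Let $\theta\in\mathbb R^d$ be unknown. For independent, identically distributed pairs $(A_i,B_i)\in\mathbb R^d\times\mathbb R$, we are told which relation $\bowtie_i\in\{<,>\}$ holds between $A_i\cdot\theta$ and $B_i$. The following program, with $\Sigma_0$ positive definite, uses only affine assignments and the linear Boolean conditions of [1].

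```
x ~ N(mu_0, Sigma_0)
for i in 1..n:
    observe(A[i]·x ⋈[i] B[i])
return x
```

The model is correctly specified, and each datum is used once. The exact posterior is log-concave and is supported within distance $O(\log n/n)$ of $\theta$. SOGA returns a single Gaussian $\mathcal N(\mu_n,\Sigma_n)$.

Take $d=50$ and standard Gaussian data. We will see that, for every $\theta$ and every prior, almost surely $\Sigma_n\to0$ doubly exponentially in $n$, while $\mu_n$ does not converge to $\theta$.

### 1.2 Proposed Approach

Call an observation a *mistake* if the current mean violates it. Suppose that it does so by an amount $g$ much larger than the standard deviation $\sigma$ in that direction. The truncated Gaussian is then a thin layer along the boundary, with standard deviation about $\sigma^2/g$. So a mistake moves the mean onto the violated hyperplane and roughly squares the uncertainty across it, which makes later mistakes more surprising still.

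We show that this feedback always starts eventually, and that it separates the eigenvalues of the covariance into $d$ different scales. SOGA then behaves as a queue of $d$ hyperplanes, which we analyse by integral geometry.

**Contributions.**

i) We determine the almost sure long-run behaviour of SOGA on this program, in every dimension (Theorem 3.1).

ii) We prove consistency, with exact exponents, on the line and for Gaussian data in the plane (Theorem 4.1).

iii) We prove inconsistency in every dimension $d\ge2$ for suitable data, and for Gaussian data when $d\ge 11$ (Theorem 4.2).

**Paper Structure.** Section 2 collects background. Section 3 states the forgetting theorem, which is proved in Appendix A. Section 4 derives its consequences. Sections 5 and 6 discuss related work and open cases.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $r(y)=\min(1,|y|)$, and $\log^+=\max(0,\log)$. Positive constants $c,C$ may change from line to line. Unless declared random, they do not depend on the current state.

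**Designs.** A *design* is a law for $(A_i,B_i)$ with a continuous positive density $f(z)\le Ce^{-c|z|^2}$. Every finite mixture of non-degenerate Gaussians qualifies. A *Gaussian design* is a single centred non-degenerate Gaussian.

In the proofs we translate $\theta$ to the origin. Each observation then reads $a\cdot x<b$ with $b>0$, and $(a,b)$ has density
$$p(a,b)=f(a,\,a\cdot\theta+b)+f(-a,\,-a\cdot\theta-b).$$
This is continuous and positive on $b\ge0$, with a Gaussian upper bound. Hence a point $y\ne0$ violates an observation with probability $\asymp r(y)$. Let $\nu_y$ be the law of $(a,b)$ given a violation. Uniformly in $y$:

- **(E1)** Under $\nu_y$, the density of $a$ is at most $Ce^{-c|a|^2}$, and $\mathbb E b\le C$.
- **(E2)** $\nu_y(b<\varepsilon r(y))+\nu_y(a\cdot y-b<\varepsilon|y|)\le C\varepsilon$.
- **(E3)** Without conditioning, $a\cdot y-b$ and $(a\cdot y-b)/|a|$ have densities at most $C$.

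These follow by integrating the Gaussian bound in $b$ for fixed $a$. For the second term of (E2) with $|y|>1$, integrate instead in $a$, over a slab of width $\varepsilon$.

**Exact Semantics.** Consider the balls of radius $1/(2\sqrt d)$ around the vectors $\pm e_i$. By Borel–Cantelli, for all large $n$ each ball contains some $a_j$ with $j\le n$ and $b_j\le C\log n/n$. Every $y$ satisfies $a\cdot y\ge|y|/(2\sqrt d)$ on one of the balls. This proves the concentration claimed in Section 1.1.

**The SOGA Update.** Let $m(t)$ and $v(t)$ be the mean and variance of a standard Gaussian conditioned to exceed $t$. Put $\sigma^2=a^\top\Sigma a$ and $t=(a\cdot\mu-b)/\sigma$, so that a mistake means $t>0$. Matching two moments gives
$$\mu'=\mu-m(t)\frac{\Sigma a}{\sigma},\qquad \Sigma'=\Sigma-(1-v(t))\frac{\Sigma aa^\top\Sigma}{\sigma^2}. \tag{1}$$
For $\Lambda=\Sigma^{-1}$ this reads $\Lambda'=\Lambda+\tau aa^\top$, with $\tau=(1-v)/(v\sigma^2)$. We have $0<v<1$, and the usual Mills ratio estimates give
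$$\begin{aligned}&0<m(t)-t<1,\quad v(t)\asymp(1+t)^{-2}&&(t\ge0),\\ &m(t)+1/v(t)-1\le Ce^{-t^2/4}&&(t\le0).\end{aligned}\tag{2}$$

**Martingale Tools.** We use the conditional Borel–Cantelli lemma and two other standard facts [2]. By the *strong law*, averages of martingale differences with bounded second moments tend to zero almost surely. By *Lévy's law*, an event $E$ determined by the data has probability one if $\limsup_n\mathbb P(E\mid\text{first }n\text{ observations})>0$ almost surely.

## 3 Forgetting Theorem

Let $M_n$ count the mistakes among the first $n$ observations. For $k\ge d$, let $V_k$ be the intersection of the boundary hyperplanes of mistakes $k-d+1,\dots,k$. Almost surely this is a single point.

**Theorem 3.1.** *For every design, every $\theta$ and every prior, almost surely $M_n\to\infty$, and there are random $c,C>0$ such that for all large $n$:*

i) *every eigenvalue of $\Sigma_n$, and also the ratio $\|\Sigma_n\|/|\mu_n-\theta|^2$, lies between $\exp(-C2^{M_n/d})$ and $\exp(-c2^{M_n/d})$;*

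ii) *$|\mu_n-V_{M_n}|\le\exp(-c2^{M_n/d})$;*

iii) *observation $n+1$ is a mistake if and only if $V_{M_n}$ violates it.*

By i), the credible ellipsoids of any fixed level contain $\theta$ only finitely often. This is so even for $d=1$.

By iii), SOGA eventually follows the **queue rule**: keep $d$ hyperplanes and predict with their intersection; when an observation is violated, add its hyperplane and drop the oldest one.

### 3.1 Outline of the Proof

We measure the principal standard deviations on a logarithmic scale, relative to the error of the mean. This gives $d$ *levels*. Once the levels are large, a mistake essentially doubles the smallest and leaves the others alone (Lemma A.1).

The process has a uniformly positive chance of entering this regime and staying there, so it almost surely does (Lemma A.2). If twice the smallest level greatly exceeds the largest, the next $d$ mistakes erase everything before them (Lemma A.3). Finally, the gaps between levels also double, so this condition eventually holds at every step (Lemma A.4).

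## 4 Consistency and Inconsistency

Since $\Sigma_n\to0$, the output of SOGA converges weakly to $\delta_\theta$ exactly when $\mu_n\to\theta$. Both theorems below hold for every $\theta$ and every prior.

**Theorem 4.1.** *Let $d=1$ with any design, or $d=2$ with a Gaussian design. Put $\lambda_1=1$ and $\lambda_2=1-\pi^2/12$. Almost surely,*
$$M_n\sim\frac{\log n}{\lambda_d},\qquad|\mu_n-\theta|=n^{-1+o(1)},\qquad\|\Sigma_n\|=\exp\!\big(-n^{\log2/(d\lambda_d)+o(1)}\big).$$

The last exponent is $0.693\ldots$ on the line and $1.952\ldots$ in the plane.

**Theorem 4.2.**

i) *Let $d\ge2$. Let $A_i\sim\frac1d\sum_j\mathcal N(e_j,\varepsilon^2I)$ and $B_i\sim\mathcal N(0,1)$ be independent, with $0<\varepsilon\le\varepsilon_0(d,\theta)$. Then almost surely $\mu_n\not\to\theta$.*

ii) *For a Gaussian design and $d\ge11$, almost surely $\mu_n\not\to\theta$.*

iii) *For a Gaussian design and $d\ge50$, there is $c>0$, independent of the prior, such that $\liminf M_n/n\ge c$ almost surely. Moreover, $\mu_n$ does not converge to $\theta$ in probability.*

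For each deterministic $n_0$ with $M_{n_0}\ge d$, start the queue rule from the last $d$ mistakes of SOGA and feed it the later data. By Theorem 3.1, one of these countably many runs almost surely makes the same mistakes as SOGA forever. It therefore suffices to analyse the queue rule from an arbitrary initial queue.

The update (1) commutes with invertible linear maps. For a Gaussian design we may thus assume that $p_0=p(\cdot,0)$ is rotation invariant.

### 4.1 One Step of the Queue Rule

Time now counts mistakes, and primes denote the next queue. Let $F_j$ be the intersection of the newest $j$ hyperplanes, with $F_0=\mathbb R^d$ and $F_d=\{V\}$. Let $w_j$ be the point of $F_j$ nearest to the origin, and $h_j=|w_j|$. Thus $0=h_0<h_1\le\dots\le h_d=|V|$.

The next mistake $(a,b)$ has law $\nu_V$. If $\bar a$ is the projection of $a$ on the direction space of $F_j$, then
$$h_{j+1}'^2=h_j^2+D_j^2,\qquad D_j=|b-a\cdot w_j|/|\bar a|.\tag{3}$$
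Integrating in $b$ shows that $D_j$ has density at most $C/r(V)$.

If $e$ is the unit direction of the line $F_{d-1}$, then $b/|a|\le h_j'\le|V|(1+|a|/|a\cdot e|)$ for $j\ge1$. By (E1) and (E2), the variables $\log(h_j'/|V|)$ have bounded second moments when $|V|\le1$.

Let $\nu^0_V$ be the scale-invariant law with density proportional to $p_0(a)\mathbf 1\{0<b<a\cdot V\}$. It satisfies the same bounds. By dominated convergence,
$$\int|a|\sup_{0\le b\le|a||V|}|p(a,b)-p_0(a)|\,da\to0\qquad(V\to0).$$
So, as $V\to0$, the laws $\nu_V$ and $\nu_V^0$ differ by $o(1)$ in total variation. Means of variables with bounded second moments differ by $o(1)$, and the two densities of $D_j$ differ by $o(1)/|V|$. These estimates are uniform in the queue.

Put $\kappa_l=\mathbb E\chi_l/\mathbb E\chi_1$, where $\chi_l$ is the norm of a standard Gaussian in $\mathbb R^l$. Then $\kappa_1=1$ and $\kappa_l\kappa_{l+1}=\pi l/2$.

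**Lemma 4.3.** *Let $d\ge2$, let $p_0$ be rotation invariant, and put $q=h_{d-1}/|V|$. Under $\nu_V^0$:*

a) *$D_j$ has density at most $\kappa_{d-j}/|V|$;*

b) *$\mathbb E\log(|V'|/|V|)=\pi q/2-1$;*

c) *$\mathbb E[h_{d-1}^2/|V'|^2]=\pi q/2-q^2\le\pi^2/16$;*

d) *if $d=2$, then $\mathbb Eq'=\pi/4-q/2$.*

*Proof.* a) Write $w=w_j$. The normalising constant of $\nu_V^0$ is $\frac12|V|\int|a_1|p_0$. We have $D_j=s$ when $b=a\cdot w\pm s|\bar a|$. Substituting $-a$ for $a$ in the second case, the unnormalised density at $s$ is
$$\int|\bar a|\,\mathbf 1\big\{(a\cdot w+s|\bar a|)\,(a\cdot(V-w)-s|\bar a|)>0\big\}\,p_0(a)\,da.$$
The sign of the second factor depends only on the direction of $\bar a$. Under the weight $|\bar a|p_0$, this direction is uniform and independent of $(a\cdot w,|\bar a|)$. So the two factors have independent signs. The first is positive with probability at least $1/2$, and the second with probability at most $1/2$. They therefore agree with probability at most $1/2$. This proves a), because $\int|\bar a|p_0/\int|a_1|p_0=\kappa_{d-j}$.

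For the other claims, work in the plane through the origin and the line $F_{d-1}$. The new hyperplane cuts this plane in a line. Its law is the motion-invariant measure on lines, conditioned to cross $[0,V]$. In terms of the crossing position $y$ and angle $\varphi$ on $F_{d-1}$, that measure is $\sin\varphi\,d\varphi\,dy$, and the lines crossing $[0,V]$ have mass $2|V|$ (Crofton's formula [3]).

Let $\omega$ be the angle at $V'$ of the triangle $0VV'$, and let $\sin\alpha=q$. Then $|V'|=h_{d-1}/\sin\omega$ and $|dy|=h_{d-1}\,d\omega/\sin^2\omega$. On the two half-lines from $V$, the angle $\omega$ ranges over $(0,\alpha)$ and $(0,\pi-\alpha)$. On each, $(\omega,\varphi)$ has density
$$\frac{q\sin\varphi}{2\sin^2\omega},\qquad0<\varphi<\omega .$$
The marginal of $\omega$ is $\frac q2\,d\omega/(1+\cos\omega)=\frac q2\,d\tan(\omega/2)$. Below, $\int$ denotes the sum over both ranges.

b) Integrate $\log(q/\sin\omega)$ by parts. The boundary terms vanish, leaving
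$$\frac q2\int\tan(\omega/2)\cot\omega\,d\omega=\frac q2\int\Big(1-\frac1{1+\cos\omega}\Big)d\omega=\frac{\pi q}2-1.$$

c) The mean is $\mathbb E\sin^2\omega=\frac q2\int(1-\cos\omega)\,d\omega=\frac q2(\pi-2q)$.

d) Here $q'=\sin(\omega-\varphi)$, so
$$\mathbb Eq'=\frac q4\int\frac{\sin\omega-\omega\cos\omega}{\sin^2\omega}\,d\omega=\frac q4\int d\Big(\frac\omega{\sin\omega}\Big)=\frac q4\Big(\frac\pi q-2\Big).\qquad\square$$

### 4.2 Dimensions One and Two

*Proof of Theorem 4.1.* Let $\Phi=\log|V|+\frac\pi3h_{d-1}/|V|$. Under $\nu^0_V$ its mean increment is exactly $-\lambda_d$. For $d=1$ this holds because $V'/V$ is uniform on $(0,1)$. For $d=2$, Lemma 4.3 gives
$$\frac{\pi q}2-1+\frac\pi3\Big(\frac\pi4-\frac{3q}2\Big)=\frac{\pi^2}{12}-1.$$

The true mean increment is therefore at most $-\lambda_d/2$ in some ball around the origin, and the variances there are bounded. Apply Kolmogorov's maximal inequality, on dyadic blocks, to the process stopped on leaving this ball. It yields $\delta>0$ such that, from any queue with $|V|\le\delta$, we have $V_k\to0$ with probability at least $1/2$.

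While $|V|>\delta$, there is probability at least $c$ that the next hyperplane passes within $\delta/4$ of the origin and, if $d=2$, makes an angle of at least $\pi/6$ with the previous one. After $d$ such steps, $|V|\le\delta$. By Lévy's law, $V_k\to0$ almost surely.

The strong law now gives $\log|V_k|\sim-\lambda_dk$. The wait for the next mistake is geometric with mean $\asymp1/|V_k|$. By Borel–Cantelli it eventually lies within a factor $k^2$ of $1/|V_k|$. Hence $M_n\sim\log n/\lambda_d$, and Theorem 3.1 gives the other claims. $\square$

### 4.3 Clustered Designs

*Proof of Theorem 4.2 i).* We first work under $\nu_V^0$, with constants independent of small $\varepsilon$. The normalising constant is at least $c|V|$, so $\mathbb P(h_1'<s|V|)\le Cs$. Hence $\mathbb E\log(|V|/h'_1)\le C_1$. Put $L=2C_1+2$.

Let $J=1$ if the newest unit normal is within $\sqrt\varepsilon$ of some $\pm e_i$, and $J=0$ otherwise. Then $\mathbb EJ'\to1$ uniformly as $\varepsilon\to0$. Define
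$$\Phi=\log h_1+\sum_{j=1}^d\log h_j+LJ.$$
Since $h'_{j+1}\ge h_j$, the increment of $\Phi$ is at least
$$\Delta=2\log\frac{h_1'}{|V|}+\min\Big(L,\log\frac{|V|}{h_1}\Big)+\min\Big(\log\frac1\varepsilon,\log\frac{h_2'}{h_1}\Big)+L(J'-J).$$
If $J=0$ or $h_1\le e^{-L}|V|$, then $\mathbb E\Delta\ge1$ for small $\varepsilon$.

Otherwise the newest unit normal $u$ is close to some $\pm e_i$, and $u\cdot V=h_1>e^{-L}|V|$. Every unit vector $u'$ within $\sqrt\varepsilon$ of the same $\pm e_i$ has $u'\cdot V>h_1/2$. So, with probability at least $c$, the next unit normal is such a $u'$ and $h_1'\le h_1/2$. Every $y\in F_2'$ then has $(u-u')\cdot y\ge h_1/2$, whence $h_2'/h_1\ge1/(4\sqrt\varepsilon)$. Again $\mathbb E\Delta\ge1$ for small $\varepsilon$.

Fix such an $\varepsilon$. The variable $\Delta$ has bounded second moments, so its mean under $\nu_V$ exceeds $1/2$ for small $|V|$. On the event $V_k\to0$, the strong law gives $\Phi\to+\infty$. This contradicts $\Phi\le(d+1)\log|V|+L$. $\square$

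### 4.4 Gaussian Designs

*Proof of Theorem 4.2 ii).* On the event $V_k\to0$, put $X_d=0$ and
$$X_l=\exp\Big(\liminf_k\frac2k\sum_{i=1}^k\log\frac{h^{(i)}_{d-l}}{|V_i|}\Big),\qquad1\le l<d.$$
Fix $\kappa>\kappa_l$. By Lemma 4.3 a), for large $i$ the variable $D_{d-l}/|V_i|$ stochastically dominates a uniform variable on $(0,1/\kappa)$. By (3), the conditional mean of $2\log(h^{(i+1)}_{d-l+1}/|V_i|)$ is then at least
$$\int_0^1\log(e^{2z}+u^2/\kappa^2)\,du,\qquad z=\log(h^{(i)}_{d-l}/|V_i|).$$
This is convex and increasing in $z$. Average over $i$, and apply the strong law and Jensen's inequality. Changing the denominators from $|V_i|$ to $|V_{i+1}|$ adds $\frac2k\log(|V_0|/|V_k|)$, which is eventually positive. Letting $\kappa\downarrow\kappa_l$ and evaluating the integral, we obtain
$$X_{l-1}\ge(X_l+\kappa_l^{-2})\exp\!\big(2\kappa_l\sqrt{X_l}\,\operatorname{arccot}(\kappa_l\sqrt{X_l})-2\big).$$
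The right side increases with $X_l$. Starting from $X_{11}\ge0$ and rounding down at each step gives:

| $l$ | 10 | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|---|---|---|
| $X_l\ge$ | .008 | .023 | .043 | .067 | .095 | .129 | .171 | .225 | .299 | .418 |

The arithmetic means of $q$ thus have lower limit at least $\sqrt{0.418}>2/\pi$. Lemma 4.3 b) and the strong law give $\liminf k^{-1}\log|V_k|>0$, a contradiction. $\square$

*Proof of Theorem 4.2 iii).* We must also exclude long stays near the origin. To do so we bound negative second moments.

*Step 1: moment inequalities.* We have $\operatorname{Cov}(\chi_l,\chi_l^2)=\mathbb E\chi_l$ and $\operatorname{Var}\chi_l^2=2l$. Cauchy–Schwarz gives $(\mathbb E\chi_l)^2\le2l^2/(2l+1)$. For $l\ge2$ it follows that $\kappa_l<\tilde\kappa_l$, where $3\tilde\kappa_l^2=4.8l-2$.

Let $\rho=\min(|V|,r_0)$. If $r_0$ is small enough, then for every queue, under $\nu_V$,
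$$D_j\text{ has density at most }\tilde\kappa_{d-j}/\rho\quad(j\le d-2),\qquad\mathbb E\rho'^{-2}\le0.62\,h_{d-1}^{-2}+C.$$
For $|V|$ below a fixed radius, this follows from Lemma 4.3 a) and c). Above that radius all the densities are bounded. This gives the first claim for small $r_0$, and also $\mathbb E|V'|^{-2}\le C/h_{d-1}$, which implies the second.

Let $H_j(k)$ and $z(k)$ be the means of $h_j^{-2}$ and $\rho^{-2}$ at time $k$. The function
$$\Psi_l(H,z)=\int_0^1\Big(\frac1H+\frac{u^2}{\tilde\kappa_l^2z}\Big)^{-1}du$$
is increasing, concave and homogeneous of degree one. By (3), stochastic domination and Jensen's inequality,
$$H_{j+1}(k+1)\le\Psi_{d-j}(H_j(k),z(k)),\qquad z(k+1)\le0.62H_{d-1}(k)+C,\tag{4}$$
where $3\le j\le d-2$.

The points $V_k,V_{k+1},V_{k+2}$ all lie in $F^{(k)}_{d-2}$. So $h_3^2$ at time $k+3$ is a sum of three squares, of variables with conditional densities at most $\sqrt{1.6d}/\min(h^{(k)}_{d-2},r_0)$. Since $\int_{[0,1]^3}|u|^{-2}du\le\pi\sqrt3/2$,
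$$H_3(k+3)\le4.4\,d\,(H_{d-2}(k)+C).\tag{5}$$

*Step 2: a numerical recursion.* Define $Y_{d-3}=1/(10d)$ and $1/Y_{l-1}=\Psi_l(1/Y_l,1)$. The inequality $\arctan w\le w(15+4w^2)/(15+9w^2)$ for $w\ge0$, checked by differentiation, gives
$$Y_{l-1}\ge Y_l+\frac1{4.8l-2+0.8/Y_l}.$$
The next seven values of $dY_l$ are at least $0.17,\,0.27,\,0.39,\,0.53,\,0.68,\,0.84,\,1$. So $Y_l\ge1/(l+10)$ at $l=d-10$, and the recursion preserves this inequality. As $d\ge50$, we get $Y_{40}\ge0.02$.

On a block of steps, freeze $0.8/Y_l$ at its initial bound and use convexity in $l$:
$$Y_{25}\ge0.02+\tfrac{15}{196.4}>0.096,\quad Y_{10}\ge0.096+\tfrac{15}{92.8}>0.257,\quad Y_4\ge0.257+\tfrac6{37.2}>0.418.$$
Finally, $Y_2\ge0.418+\frac1{19.2}+\frac1{14.4}>0.539$ and $Y_1\ge0.539+\frac1{9.6}>0.64$.

*Step 3: contraction.* Put $Z(k)=\max(z(k),H_{d-2}(k)/2)$. Suppose $Z(i)\le R$ for $k-d\le i<k$, with $R$ above a large constant. By (5), $H_3(i+3)\le10dR$ for these $i$. Iterating (4) gives $H_{d-2}(k)\le R/Y_2$ and $H_{d-1}(k-1)\le R/Y_1$. Hence $Z(k)\le0.98R$.

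Let $\Omega=1+h_3^{-2}$. We have $Z(k)\le C\,\mathbb E\Omega_k$, and $Z(0),Z(1),Z(2)\le C\Omega_0$. By (5), $\mathbb E\Omega_{k+3}\le C(1+Z(k))$. Together with the contraction, these give
$$\mathbb E\Omega_k\le C+C\,0.98^{k/d}\,\Omega_0\qquad(k\ge3).$$

By the Markov property and Jensen's inequality, there is a fixed $k_0$ with $\mathbb E[\sqrt{\Omega_{k+k_0}}\mid\text{past at }k]\le\frac12\sqrt{\Omega_k}+C$. The strong law along residue classes modulo $k_0$ gives $\limsup\frac1k\sum_{i<k}\sqrt{\Omega_i}\le C$.

The wait after mistake $i$ has conditional mean at most $C\sqrt{\Omega_i}$, and its second moment is bounded for $i\ge3$. So mistake $k$ eventually occurs before observation $Ck$. This proves $\liminf M_n/n\ge c$.

For SOGA, the strong law then gives $\liminf\frac1n\sum_{i<n}r(\mu_i-\theta)\ge c$. By Fatou's lemma, $\mu_n$ cannot tend to $\theta$ in probability. $\square$

## 5 Further Related Work

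**Assumed Density Filtering.** On our program, SOGA is Gaussian assumed density filtering. Boyen and Koller [4] bound the error of such schemes when the hidden dynamics mix, which a static parameter does not. Opper [5] derives asymptotic efficiency for smooth models. Solla and Winther [6] study the perceptron in the limit of large dimension. Their constraints pass through the origin, whereas our thresholds have a density, and our theorems do not cover their model.

The dependence of the filter on the order of the data is a motivation for expectation propagation [7]. Its variance is known to collapse when data are reused [8]. Here the collapse occurs in a single pass.

**Guarantees for Online Bayesian Inference.** Recent rigorous results are positive and concern smooth likelihoods. Lee, Choi and Chae [9] prove a Bernstein–von Mises theorem for variational updates with large batches, and [10] obtains valid inference in one pass with a different algorithm. We know of no published almost sure inconsistency theorem for the update (1) on independent, correctly specified data.

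**Techniques.** The update formulas, Crofton's formula and the drift arguments are classical. Lemma A.3 resembles the degeneration of weighted least squares under widely separated weights, exploited by Vavasis and Ye [11]. Here the algorithm produces the separation itself, and proving this is the main work.

## 6 Conclusions

Under hard linear observations, the errors of second-order moment matching reinforce one another until only $d$ observations matter. The reported uncertainty is then wrong in every dimension. Whether the mean converges depends on the geometry of random hyperplanes.

Several questions remain open. For Gaussian designs we have not decided almost sure consistency for $3\le d\le10$, or consistency in probability for $3\le d\le49$. Our results are asymptotic, assume exact arithmetic, and do not bound the time at which the collapse begins. We also do not know whether some fixed higher moment order prevents it.

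## A Proof of the Forgetting Theorem

### A.1 Preliminary Results

For a state $(\mu,\Sigma)$ with $\mu\neq0$, let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of $\Sigma$, and let $r=r(\mu)$. Define
$$K_j=\log(r/s_j),\qquad\Gamma=2K_1-K_d.$$
Let $T_uK$ be the increasing rearrangement of $(K_2,\dots,K_d,2K_1+u)$. This map is monotone in $K$ and $u$. In the maximum norm it is $2$-Lipschitz in $K$ and $1$-Lipschitz in $u$. If $K_1\ge0$, then $T_0$ does not decrease the minimum, and $\min T_0^dK\ge2K_1$. If $\Gamma\ge0$, then $T_0^dK=2K$.

Starting from a given state, let $W$ count the observations up to and including the next mistake. Let $K'$ be the levels just after that mistake. For $u\ge0$, let $\xi(u)$ be the least $\xi\ge0$ such that
$$\|K'-T_{\log^+|\mu|-u}K\|_\infty\le\xi,\qquad W\le e^\xi/r,$$
and each of these $W$ means has norm between $e^{-\xi}r$ and $e^\xi|\mu|$. Set $\xi(u)=\infty$ if no mistake occurs.

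**Lemma A.1.**

i) *$\mathbb P(\xi(0)>y)\le Ce^{-c\min(y,K_1)}$ for all $y\ge0$.*

ii) *There is $C_0$ with the following property. For all $R>0$ and $u\ge0$ there is $\eta>0$ such that $\mathbb P(\xi(u)\le C_0)\ge\eta$ whenever $|\mu|\le R$ and $K_1\ge1/\eta$.*

*Proof.* We may assume that $K_1$ is large. Let $S$ be the running sum of $m(t)+\log(1/v(t))$ over the non-mistakes. Stop at the first mistake or when $S>1$.

Before stopping, the mean has moved by at most $s_1\le r/2$, and the covariance lies between $\Sigma/e$ and $\Sigma$. Each step is thus a mistake with probability at least $cr$, so the stopping time has mean at most $C/r$. By (2) and (E3), each step adds at most $Cs_1$ to $S$ in conditional mean. Hence
$$\mathbb P(S>1)\le Cs_1/r=Ce^{-K_1},\qquad\mathbb P(S\le1,\ W>e^y/r)\le Ce^{-y}.$$
If $S\le1$, then $K$ and $\log|\mu|$ change by $O(1)$ before the mistake. It therefore suffices to analyse one mistake with law $\nu_\mu$.

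i) Use eigencoordinates for $\Sigma$, and let $1\le y\le K_1/3$. By (E1) and (E2), except with probability $Ce^{-y}$,
$$e^{-y}\le|a_1|\le|a|\le e^y,\qquad b\ge e^{-y}r,\qquad a\cdot\mu-b\ge e^{-y}|\mu|.$$
Write $\approx$ for equality up to a factor $e^{O(y)}$. Then $\sigma\approx s_1$ and $1\le t\approx|\mu|/s_1$. By (2), $\sqrt\tau\approx|\mu|/s_1^2$.

Next, $|\mu'-\mu|\le(t+1)s_1\le e^{O(y)}|\mu|$, and $a\cdot\mu'\ge b-\sigma\ge b/2$. These give the required bounds on $|\mu'|$, and $r'\approx r$.

Finally,
$$z^\top\Lambda'z=\tau(a\cdot z)^2+\sum_{j\ge1}z_j^2/s_j^2\ \approx\ \tau(a\cdot z)^2+\sum_{j\ge2}z_j^2/s_j^2.$$
To drop the term $j=1$, express $z_1$ through $a\cdot z,z_2,\dots,z_d$ and use $s_1^{-2}\le e^{O(y)}\tau$. This change of variables and its inverse have norm $e^{O(y)}$. By the min–max principle, the ordered eigenvalues of $\Lambda'$ are $\approx$ the ordered values $\tau,s_2^{-2},\dots,s_d^{-2}$. Since $\log(r|\mu|/s_1^2)=2K_1+\log^+|\mu|$, we get $\xi(0)\le Cy$.

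ii) Require instead
$$|a|\le2,\qquad|a_1|\ge\tfrac12,\qquad a\cdot\mu\ge\tfrac12|\mu|,\qquad\tfrac18\le e^u\,\frac{a\cdot\mu-b}{|\mu|}\le\tfrac14.$$
The conditions on $a$ hold on a ball of radius $1/5$, centred at the unit bisector of $\mu$ and the nearer of $\pm e_1$. So the event has probability bounded below in terms of $R$ and $u$. For large $K_1$, the previous computation applies with constants independent of $u$, except that now $\sqrt\tau\asymp e^{-u}|\mu|/s_1^2$. $\square$

A superscript $(k)$ denotes the state just after mistake $k$. We write $\xi_k$ for the value of $\xi(0)$ on the passage from mistake $k-1$ to mistake $k$.

**Lemma A.2.** *Almost surely there are infinitely many mistakes, and $\liminf_k(2/3)^{k/d}K_1^{(k)}>0$.*

*Proof.* *Step 1: large levels keep growing.* Each mistake gives $K'\ge T_0K-\xi(0)$. So, if $K_1\ge0$ initially, the smallest level after $d$ mistakes is at least
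$$2K_1-2^d\max\xi(0).\tag{6}$$
Suppose a block of $d$ mistakes starts with $K_1\ge L$, and each has $\xi(0)\le2^{-d-1}L$. Then $K_1\ge L/2$ throughout the block and $K_1\ge3L/2$ at its end. By Lemma A.1, the block fails with probability at most $Ce^{-cL}$. Summing over successive blocks, we can fix $L$ so that the conclusion has probability at least $1/2$ from any state with $K_1\ge L$.

*Step 2: $\Sigma_n\to0$.* The covariance decreases at every step. In eigencoordinates, the event $\{|a|\le2,\ |a_1|\ge1,\ a\cdot\mu\ge0,\ b\le1\}$ has probability at least $c$ in every state, so it occurs infinitely often. On it $t\ge-1/s_1$, and the trace of $\Sigma$ falls by at least $(1-v(t))s_1^2/4$. Thus $s_1$ cannot have a positive limit.

*Step 3: a deterministic route to $K_1\ge L$.* Take a state with $s=s_1<e^{-L}$ and $|\mu|<e^Ls$, and divide all lengths by $s$. The state now lies in the compact set
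$$\mathcal K=\{|\mu|\le e^L,\ \Sigma\succeq0,\ \|\Sigma\|=1\}.$$
It suffices to reach the open set $\mathcal O=\{|\mu|>e^Ls_1\}$.

From any point of $\mathcal K$, repeatedly take $a$ to be a top unit eigenvector with $a\cdot\mu\le0$, and $b=s_1$. By (1), each step strictly increases $|\mu|$. If $\mathcal O$ were never reached, then $s_1\ge e^{-L}|\mu|$ would stay bounded below, and $t\ge-e^L-1$. The trace would fall by a fixed amount at every step, which is impossible.

The update is continuous wherever $\sigma>0$. By compactness there are finitely many finite sequences of observations, and constants $\delta,R$, with the following property. Every point of $\mathcal K$ is led into $\mathcal O$ by one of the sequences, with $|\mu|\le R$ along the way. This remains true if each observation is moved by at most $\delta$, and the intermediate states are perturbed by at most $\delta$ in total.

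*Step 4: the route has positive probability.* The rescaled observations have density $s\,p(a,sb)$. Call one *near* if $b\le Q|a|$, for a large constant $Q\ge2R$. An observation is near with probability at most $CQs$. It lies in a prescribed $\delta$-ball of the route with probability at least $cs$.

Let the route have length $N$. Consider the event that exactly $N$ of the next $\lfloor1/s\rfloor$ observations are near, and that they follow the route within $\delta$. Its probability is at least
$$\binom{\lfloor1/s\rfloor}N(cs)^N(1-CQs)^{1/s},$$
which is bounded below as $s\to0$.

While $|\mu|\le R$, any other observation has $t\le-b/(2|a|)$. It therefore moves the state by at most $C\exp(-b^2/(16|a|^2))$. Given the event above, (E3) bounds the mean of the sum of these quantities by $C\int_Q^\infty e^{-y^2/16}dy$. This is at most $\delta/2$ for large $Q$.

By Markov's inequality, $\mathcal O$ is reached with probability bounded below for all small $s$. Steps 1 and 2 and Lévy's law finish the proof. $\square$

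From now on, implied constants may be random. Lemmas A.1 and A.2 and Borel–Cantelli give $\xi_k\le k$ eventually. Hence $\big|\log|\mu_n|\big|=O(k^2)$ between mistakes $k$ and $k+1$, and
$$K^{(k+1)}=T_0K^{(k)}+O(k^2).\tag{7}$$

Consider quantities attached to times between mistakes $k$ and $k+d$. Call one *moderate* if it is at most $e^{O(k^2)}$, and *negligible* if it is $O(\exp(-c\gamma^k))$, where $\gamma=(3/2)^{1/d}$. Then $s_1$ is negligible, while $|\mu_n|$ and the observation index $n$ are moderate. By (E3) and Borel–Cantelli, eventually
$$|a_n|+b_n\le n,\qquad|a_n\cdot\mu_{n-1}-b_n|\ge n^{-2}.\tag{8}$$
By (E1), the normal of mistake $k$ is eventually at distance at least $k^{-2}$ from the span of the preceding $d-1$ mistake normals. So the matrix of $d$ consecutive mistake normals has a moderate inverse.

**Lemma A.3.** *Almost surely, the total movement of the mean due to non-mistakes between mistakes $k$ and $k+1$ is negligible, and*
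$$|\mu^{(k+d)}-V_{k+d}|\le\exp\!\big(-2\Gamma^{(k)}+O(k^2)\big)+\text{negligible}.$$

*Proof.* A non-mistake moves the mean by at most $s_1$, and the number of them is moderate. This proves the first claim. For the second, (1) gives, for every point $y$,
$$\Lambda'(\mu'-y)=\Lambda(\mu-y)+a\Big[\tau\,a\cdot(\mu-y)-\frac m{v\sigma}\Big].\tag{9}$$
The bracket vanishes when $a\cdot y=\tilde b:=a\cdot\mu-m\sigma/(1-v)$. For a mistake, (2) gives $|\tilde b-b|\le C\sigma$. Let $y$ solve $a\cdot y=\tilde b$ for mistakes $k+1,\dots,k+d$. Then $|y|$ is moderate and $|y-V_{k+d}|$ is negligible.

For a non-mistake, (8) shows that $1/|t|$ is negligible and $1/\sigma\le n^2|t|$. By (2), the last term of (9) is at most a moderate multiple of $t^2e^{-t^2/4}$, so it is negligible. Summing (9) gives
$$\Lambda^{(k+d)}(\mu^{(k+d)}-y)=\Lambda^{(k)}(\mu^{(k)}-y)+\text{negligible}.$$
Multiply by $\Sigma^{(k+d)}$. By (6), $s_1^{(k+d)}/s_d^{(k)}\le\exp(-\Gamma^{(k)}+O(k^2))$, and the claim follows. $\square$

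**Lemma A.4.** *Almost surely, $\liminf_k2^{-k/d}\Gamma^{(k)}>0$.*

*Proof.* *Step 1: one large gap, with a bounded mean.* We claim that $\Gamma^{(k)}\ge K_1^{(k)}/(6d)$ infinitely often. Otherwise (7) would eventually give $K_d^{(k+1)}\le(1+\frac1{3d})K_d^{(k)}$. This contradicts Lemma A.2, because $e^{1/3}<3/2$.

Along these indices, (7) gives $K^{(k+d)}=2K^{(k)}+O(k^2)$, so $\Gamma^{(k+d)}\to\infty$. Also $\mu^{(k+d)}-V_{k+d}\to0$, by Lemma A.3. By (E1), there is a deterministic $R$ such that $|V_{k+d}|\le R-1$ has probability at least $1/2$, given the past at mistake $k$. Apply conditional Borel–Cantelli along residue classes modulo $d$. We obtain a subsequence of states with $|\mu|\le R$ and $\Gamma\to\infty$.

*Step 2: opening all gaps.* Define the *gaps*
$$(g_1,\dots,g_d)=(K_2-K_1,\ \dots,\ K_d-K_{d-1},\ \Gamma).$$
Their sum is $K_1$. Fix $G$, put $u_j=(d-j)G$, and start from a state with $|\mu|\le R$ and $\Gamma$ large in terms of $G$. Then
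$$T_{-u_d}\cdots T_{-u_1}K=(2K_j-u_j)_{j\le d},$$
and all gaps of this vector are at least $G$.

Apply Lemma A.1 ii) successively with $u_1,\dots,u_d$. With probability bounded below, we reach a state with $|\mu|\le R'=Re^{dC_0}$ and all gaps at least $G-C$. Neither $R'$ nor $C$ depends on $G$.

*Step 3: large gaps persist.* When the gaps are nonnegative, $T_0$ sends them to $(g_2,\dots,g_d,2g_1)$. So it multiplies $\hat g=\min_j2^{-j/d}g_j$ by $2^{1/d}$.

Count mistakes from the state reached in Step 2. As long as $\xi_i\le Li$ for all $i\le k$, we have $\|K^{(k)}-T_0K^{(k-1)}\|_\infty\le\log R'+Lk^2$. Therefore
$$\hat g^{(k)}\ge2^{1/d}\hat g^{(k-1)}-3(\log R'+Lk^2).$$
If $G$ is large in terms of $L$, induction gives $K_1^{(k)}\ge\hat g^{(k)}\ge2^{k/d}G/4$.

By Lemma A.1 i), the condition $\xi_i\le Li$ ever fails with probability at most
$$C\sum_{i\ge1}\big(e^{-cLi}+e^{-cG2^{i/d}}\big).$$
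Choosing first $L$ and then $G$ makes this less than $1/2$. Thus the conclusion has conditional probability bounded below along the subsequence of Step 1. Lévy's law finishes the proof. $\square$

### A.2 Proof of Theorem 3.1

By Lemma A.4, eventually $K_1^{(k)}\ge\Gamma^{(k)}\ge c2^{k/d}$. Then (7) gives $K^{(k+d)}=2K^{(k)}+O(k^2)$, so every level satisfies $K_j^{(k)}\asymp2^{k/d}$. Between mistakes $k$ and $k+1$, the covariance decreases and $\big|\log|\mu_n|\big|=O(k^2)$. This proves i).

We may now take $\gamma=2^{1/d}$ in the definition of negligible. Lemmas A.3 and A.4 then give ii).

Finally, $|a_{n+1}\cdot(\mu_n-V_{M_n})|$ is negligible, while $n$ is moderate. By (8), it is eventually smaller than $|a_{n+1}\cdot\mu_n-b_{n+1}|$. So $\mu_n$ and $V_{M_n}$ lie on the same side of the next hyperplane, which proves iii). $\square$
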